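\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\mb}{\mathbf}
\newcommand{\wt}{\widetilde}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A Short Proof of Throughput and Heavy-Traffic Optimality of Join-the-Least-Workload with Flow-Level Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Join-the-Least-Workload (JLW) Algorithm, which assigns finite flows to wireless access points (APs). In the model of Li, Kong and Wang, arrivals and flow sizes are bounded and i.i.d., each flow sees an independent fading channel that reaches a common peak rate with positive probability, and each AP serves a flow with the best channel. They showed that JLW is throughput-optimal, has finite steady-state moments of all orders, and minimizes the mean total workload in the heavy-traffic limit. Their proof combines several Lyapunov drift estimates with state-space collapse.

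In this paper, we derive all three conclusions from one sample-path inequality. A short induction shows that the total workload under JLW never exceeds the length of a single-server queue reflected at an i.i.d. random level, and Kingman's classical calculation for that queue finishes the proof. The argument is self-contained and needs no state-space collapse. For a fixed network and fixed bounds on the arrivals, it also shows that the mean total workload under JLW is within an additive $O(\log(1/\epsilon))$ of the optimum, where $\epsilon$ is the spare capacity.
\end{abstract}

\section{Introduction}

A crowded venue is typically covered by many access points (APs), and every file transfer has to be assigned to one of them when it starts. Such transfers, or flows, are short-lived, and each has its own fading channel. An AP that holds many flows can nearly always find one with a good channel, whereas an AP that holds few flows often cannot. Hence an AP may lose capacity even while it is busy, which sets this problem apart from load-balancing among conventional servers.

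Scheduling at a single AP with flow-level dynamics was studied in, e.g., \cite{ven09,liu09}. For multiple APs, Li, Kong and Wang \cite{lkw18} introduced the Join-the-Least-Workload (JLW) Algorithm. Assuming bounded i.i.d. arrivals and i.i.d. fading with a common peak rate, they proved that it is throughput-optimal and heavy-traffic optimal. Theirs is the only proof for this model that we know of. It follows the drift method of Eryilmaz and Srikant \cite{erysri12}, whose central step is to prove state-space collapse by means of Hajek's bound \cite{haj82}. For conventional queues, this method has been streamlined through general sufficient conditions \cite{zhou17} and through transforms (e.g., \cite{hurtado18,varma26}), but these treatments still pass through state-space collapse.

An older idea is to compare a multi-server system, path by path, with one fast server (e.g., \cite{loulou73}). The version closest to ours is due to Grosof, Scully and Harchol-Balter \cite[Lemmas 1 and 2]{grosof19}, who treat dispatching to constant-speed servers and bound the gap between the two systems by a constant. With fading, no such constant exists. We show that the comparison can be restored by reflecting the fast server at a random level. Two other ingredients are classical. Bounding the least loaded server by the average is the key step in Graham's analysis of list scheduling \cite{graham66}, and our single-server calculation adapts that of Kingman \cite{kingman62}. The steady state of our comparison queue is the maximum of a perturbed random walk, whose heavy-traffic limits were studied by Araman and Glynn \cite{araman05}. We prove everything that we need from these works. The paper proceeds as follows:

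$\bullet$ In Section \ref{sec:model}, we recall the model of \cite{lkw18}, and in Section \ref{sec:existing}, we explain why fading complicates both existing approaches.

$\bullet$ In Section \ref{sec:JLW}, we state three propositions that contain the main result of \cite{lkw18} (Propositions 3--5 there), with a sharper error term.

$\bullet$ In Section \ref{sec:throughput}, we prove the sample-path comparison, and obtain stability and all moments from it.

$\bullet$ In Section \ref{sec:heavy}, one identity for the comparison queue gives both the upper and the lower heavy-traffic bound.

Notation: Vectors are in bold, and the subscript $\Sigma$ indicates a sum over the APs. When the time index is dropped, $X$ and $X^{+}$ stand for $X[t]$ and $X[t+1]$. Convergence in distribution is written $\Rightarrow$.

\section{System Model}
\label{sec:model}

Time is slotted, and $M$ APs transmit in parallel. At most $A_{\max}$ flows arrive in a slot, each with at most $F_{\max}$ packets. The arriving batches are independent and identically distributed (i.i.d.) over time. A load-balancing policy assigns each new flow to an AP, where it stays until its last packet is delivered.

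In each slot, each flow at AP $m$ draws a channel rate from the integers $0=c_0<c_1<\cdots<c_K=c_{\max}$ with probabilities $p_{m,0},\ldots,p_{m,K}$. These draws are independent across flows, APs and slots. The draws, the arrivals and the initial state are mutually independent. We assume that
\begin{align*}
p\triangleq\min_{m}p_{m,K}>0.
\end{align*}
The further assumption $p_{m,0}>0$ of \cite{lkw18} will not be needed. Among the $N_m[t]$ flows present at the start of slot $t$, AP $m$ serves one with the highest rate.

A flow with $R$ residual packets has \emph{workload} $\lceil R/c_{\max}\rceil$, which is at most $w_{\max}\triangleq\lceil F_{\max}/c_{\max}\rceil$. Let $W_m[t]$ be the workload held by AP $m$ at the start of slot $t$. Let $\nu_m[t]$ and $\mu_m[t]$ be the amounts added and removed during that slot, so that
\begin{align}
\label{eqn:dynamics}
W_m[t+1]=W_m[t]+\nu_m[t]-\mu_m[t].
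\end{align}
Here $\mu_m[t]\in\{0,1\}$, and $\mu_m[t]=1$ whenever one of the $N_m[t]$ flows has rate $c_{\max}$. We say that AP $m$ \emph{stalls} if $\mu_m[t]=0$; in particular, an empty AP stalls. The totals $\nu_{\Sigma}[t]$ are i.i.d. and at most $\nu_{\max}\triangleq A_{\max}w_{\max}$. We write $\rho\triangleq\bE[\nu_{\Sigma}]$ for the traffic intensity and $\epsilon\triangleq M-\rho$ for the spare capacity.

The system is \emph{stable} if
\begin{align*}
\limsup_{T\to\infty}\frac{1}{T}\sum_{t=0}^{T-1}\bE\left[W_{\Sigma}[t]\right]<\infty.
\end{align*}
By \eqref{eqn:dynamics}, $\bE[W_{\Sigma}[t]]\geq t(\rho-M)$, so no policy is stable when $\rho>M$. A policy that is stable for every $\rho<M$ is \emph{throughput-optimal}.

A \emph{steady-state workload} is a random vector $\wt{\mb{W}}$ whose distribution is the limit of $\frac{1}{T}\sum_{t<T}\Pr\{\mb{W}[t]\in\cdot\}$ along some sequence $T\to\infty$, for some initial distribution. This covers every stationary distribution and every limit in distribution. Our bounds hold for all steady-state workloads, so uniqueness plays no role.

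\section{Difficulties with Existing Approaches}
\label{sec:existing}

This section motivates our construction and is not used in the proofs.

\subsection{The Drift Approach}

The drift of $W_{\Sigma}^2$ contains the product of the total workload and the number of stalled APs. Controlling this product in \cite{lkw18} takes three separate arguments. First, the drift of $\|\mb{W}\|$ and Hajek's bound give finite moments. Second, the drift of the distance from $\mb{W}$ to the diagonal and Hajek's bound give state-space collapse. Third, a H\"older estimate bounds the workload held by stalled APs. The resulting upper bound on the mean total workload exceeds $\Var(\nu_{\Sigma})/(2\epsilon)$ by a term of order $\epsilon^{1/(2d)-1}$, where $d>1$ depends on the channels.

\subsection{The Constant-Gap Comparison}
\label{sec:existing:gap}

If only empty APs could stall, then least-workload routing from an empty system would keep the total workload within a constant of the length of a single queue served at rate $M$. Fading destroys this property already for $M=1$. Take one-packet flows, Bernoulli arrivals with mean $1-\epsilon$, and channel rates $0$ and $1$ with probability $1/2$ each. The queue served at rate $1$ stays empty. In the stationary wireless system, however, the stall probability must equal $\epsilon$. Thus $\bE[2^{-\wt{W}_1}]=\epsilon$, and Jensen's inequality gives
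\begin{align}
\label{eqn:example}
\bE\big[\wt{W}_1\big]\geq\log_2(1/\epsilon).
\end{align}
Therefore, a valid comparison queue has to account for the channels.

\section{Optimality of the JLW Algorithm}
\label{sec:JLW}

In this section, we recall the algorithm of \cite{lkw18} and state its guarantees. The assumptions of Section \ref{sec:model} are in force throughout.

\noindent\rule{\columnwidth}{0.4pt}

\noindent\textbf{Join-the-Least-Workload (JLW) Algorithm}: All flows that arrive in slot $t$ are sent to an AP $m$ that minimizes $W_m[t]$, chosen uniformly among the minimizers.

\noindent\rule{\columnwidth}{0.4pt}

\begin{proposition}
\label{prop:throughput}
Let $\rho<M$. Under the JLW Algorithm, $\sup_t\bE[W_{\Sigma}[t]]<\infty$ whenever $\bE[W_{\Sigma}[0]]<\infty$, so the algorithm is throughput-optimal. Moreover, the system has a stationary distribution, and every steady-state workload has finite moments of all orders.
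\end{proposition}
\begin{IEEEproof}
See Section \ref{sec:throughput}.
\end{IEEEproof}

Next, we turn to the mean workload. In the \emph{heavy-traffic limit}, the arrival distribution varies so that $\epsilon\downarrow0$ and $\Var(\nu_{\Sigma})\to\sigma^2$. As in \cite{lkw18}, the parameters $M$, $A_{\max}$, $F_{\max}$ and the channel distributions stay fixed.

\begin{proposition}
\label{prop:upper}
There are constants $\gamma,H>0$, depending only on $M$, $A_{\max}$, $F_{\max}$ and the channel distributions, such that for $\epsilon>0$ every steady-state workload under the JLW Algorithm satisfies
\begin{align}
\label{eqn:upper}
\bE\big[\wt{W}_{\Sigma}\big]\leq\frac{\Var(\nu_{\Sigma})}{2\epsilon}+\frac{1}{\gamma}\log\frac{H}{\epsilon}.
\end{align}
Hence $\limsup_{\epsilon\downarrow0}\epsilon\bE[\wt{W}_{\Sigma}]\leq\sigma^2/2$ in the heavy-traffic limit.
\end{proposition}
\begin{IEEEproof}
See Section \ref{sec:heavy}.
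\end{IEEEproof}

\begin{proposition}
\label{prop:lower}
For $\epsilon>0$, every steady-state workload under any load-balancing policy satisfies
\begin{align}
\label{eqn:lower}
\bE\big[\wt{W}_{\Sigma}\big]\geq\frac{\Var(\nu_{\Sigma})}{2\epsilon}-\frac{M}{2}.
\end{align}
Hence $\liminf_{\epsilon\downarrow0}\epsilon\bE[\wt{W}_{\Sigma}]\geq\sigma^2/2$ in the heavy-traffic limit.
\end{proposition}
\begin{IEEEproof}
See Section \ref{sec:heavy}.
\end{IEEEproof}

Thus $\epsilon\bE[\wt{W}_{\Sigma}]\to\sigma^2/2$ under JLW, and no policy attains a smaller limit. The logarithmic order in \eqref{eqn:upper} cannot be improved in general, since the example of Section \ref{sec:existing:gap} satisfies \eqref{eqn:example} and has $\Var(\nu_{\Sigma})/(2\epsilon)\leq1/2$.

\section{Throughput Optimality Analysis}
\label{sec:throughput}

In this section, we compare the network with the single-server queue
\begin{align}
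\label{eqn:queue}
\Phi[t+1]=\max\left\{\Phi[t]+\xi[t],\,D[t]\right\},
\end{align}
where $\xi[t]\triangleq\nu_{\Sigma}[t]-M$. We call $D[t]$ the \emph{floor}. The usual queue with service rate $M$ has floor zero.

\subsection{Sample-Path Comparison}

To choose the floor, we generate the channels as follows. For each AP $m$ and slot $t$, draw an infinite i.i.d. list of rates from the distribution of AP $m$, independently of everything else. Give its first $N_m[t]$ entries to the flows present, in order of arrival. This leaves the distribution of the system unchanged. Let $G_m[t]$ be the number of entries that precede the first $c_{\max}$ in the list, and let $G[t]\triangleq\max_mG_m[t]$. An AP can stall only if $N_m[t]\leq G_m[t]$. Since $W_m[t]\leq w_{\max}N_m[t]$, it follows that
\begin{align}
\label{eqn:stall}
W_m[t]\leq w_{\max}G[t]\quad\text{whenever }\mu_m[t]=0.
\end{align}
We take
\begin{align}
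\label{eqn:floor}
D[t]\triangleq M\left(w_{\max}G[t]+M\nu_{\max}\right).
\end{align}
These floors are i.i.d. and independent of the arrivals. Since $\Pr\{G[t]\geq n\}\leq M(1-p)^n\leq Me^{-pn}$, we have
\begin{align}
\label{eqn:H}
H\triangleq\bE\left[(D+M)e^{\gamma D}\right]<\infty
\end{align}
for $\gamma\triangleq p/(2Mw_{\max})$. Both constants depend only on the parameters listed in Proposition \ref{prop:upper}.

The following lemma is the only place where the routing rule is used.

\begin{lemma}
\label{lem:compare}
Let $\Phi$ have the floor \eqref{eqn:floor}, and let $\Phi[0]=M\max_mW_m[0]$. Under the JLW Algorithm, for all $t\geq0$,
\begin{align}
\label{eqn:compare}
W_{\Sigma}[t]\leq\Phi[t]\quad\text{and}\quad\max_mW_m[t]\leq\frac{\Phi[t]}{M}+\nu_{\max}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Both inequalities hold at $t=0$. Assume that they hold in slot $t$. If AP $m$ does not stall, then
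\begin{align}
\label{eqn:served}
W_m^{+}=W_m+\nu_m-1&\stackrel{(a)}{\leq}\frac{\Phi}{M}+\nu_{\max}-1\nonumber\\
&\stackrel{(b)}{\leq}\frac{\Phi^{+}}{M}+\nu_{\max}.
\end{align}
Here step $(a)$ is the induction hypothesis when $\nu_m=0$. When $\nu_m>0$, AP $m$ has the least workload, and $(a)$ follows from $W_m\leq W_{\Sigma}/M\leq\Phi/M$. Step $(b)$ uses $\Phi^{+}\geq\Phi-M$.

If AP $m$ stalls, then \eqref{eqn:stall}, \eqref{eqn:floor} and $\Phi^{+}\geq D$ give the stronger bound
\begin{align}
\label{eqn:stalled}
W_m^{+}\leq w_{\max}G+\nu_{\max}\leq\frac{\Phi^{+}}{M}-(M-1)\nu_{\max}.
\end{align}
This proves the second inequality in slot $t+1$.

For the first, if no AP stalls, then $W_{\Sigma}^{+}=W_{\Sigma}+\xi\leq\Phi+\xi\leq\Phi^{+}$. Otherwise, add \eqref{eqn:stalled} for one stalled AP to the bound $\Phi^{+}/M+\nu_{\max}$ for each of the other $M-1$ APs. The multiples of $\nu_{\max}$ cancel, leaving $W_{\Sigma}^{+}\leq\Phi^{+}$.
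\end{IEEEproof}

\subsection{Stability and Moments}

It remains to study \eqref{eqn:queue}. In Lemmas \ref{lem:queue} and \ref{lem:mean}, the floor is either \eqref{eqn:floor} or identically zero; in the latter case, \eqref{eqn:H} holds with $H=M$.

\begin{lemma}
\label{lem:queue}
Let $\epsilon>0$, let $\Phi[0]$ be a nonnegative integer random variable, and define
\begin{align}
\label{eqn:sup}
\wt{\Phi}\triangleq\sup_{n\geq0}\Big(D[n]+\sum_{0\leq r<n}\xi[r]\Big).
\end{align}
Then $\bE[e^{\theta\wt{\Phi}}]<\infty$ for some $\theta>0$, and $\Phi[t]\Rightarrow\wt{\Phi}$. If $\bE[\Phi[0]]<\infty$, then $\sup_t\bE[\Phi[t]]<\infty$.
\end{lemma}
\begin{IEEEproof}
Since $\xi$ is bounded and has mean $-\epsilon<0$, some $\theta\in(0,\gamma]$ satisfies $\bE[e^{\theta\xi}]<1$. Bounding a supremum by a sum, we obtain
\begin{align*}
\bE\big[e^{\theta\wt{\Phi}}\big]\leq\bE\big[e^{\theta D}\big]\sum_{n\geq0}\big(\bE\big[e^{\theta\xi}\big]\big)^n<\infty.
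\end{align*}
For $t\geq1$, iterating \eqref{eqn:queue} gives $\Phi[t]=\max\{\Phi[0]+S_t,Y_t\}$, where
\begin{align*}
S_t\triangleq\sum_{0\leq r<t}\xi[r],\qquad Y_t\triangleq\max_{0\leq s<t}\Big(D[s]+\sum_{s<r<t}\xi[r]\Big).
\end{align*}
By reversing the order of the first $t$ slots, we see that $Y_t$ is distributed as the maximum of the first $t$ terms in \eqref{eqn:sup}, and this maximum increases to $\wt{\Phi}$. Also, $Y_t\geq0$ and $S_t\to-\infty$ almost surely. Hence $\Phi[t]\Rightarrow\wt{\Phi}$. Finally, $\Phi[t]-\Phi[0]\leq\max\{S_t,Y_t\}$, so
\begin{align*}
\bE\big[e^{\theta(\Phi[t]-\Phi[0])}\big]\leq1+\bE\big[e^{\theta\wt{\Phi}}\big],
\end{align*}
which implies the last claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:throughput}]
Lemmas \ref{lem:compare} and \ref{lem:queue} give $\sup_t\bE[W_{\Sigma}[t]]<\infty$ whenever $\bE[W_{\Sigma}[0]]<\infty$.

The residual flow sizes at the APs form a countable Markov chain, and only finitely many of its states have $W_{\Sigma}\leq x$. If no state were positive recurrent, then $\Pr\{W_{\Sigma}[t]\leq x\}\to0$ for every $x$, contradicting the bound on the means. Hence a stationary distribution exists.

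Now let $\wt{\mb{W}}$ be any steady-state workload. Lemma \ref{lem:compare} gives $\Pr\{W_{\Sigma}[t]>x\}\leq\Pr\{\Phi[t]>x\}$. All these variables are integer-valued, so averaging over $t$ and passing to the limit yields
\begin{align}
\label{eqn:order}
\Pr\{\wt{W}_{\Sigma}>x\}\leq\Pr\{\wt{\Phi}>x\}\quad\text{for all }x.
\end{align}
Thus $\bE[e^{\theta\wt{W}_{\Sigma}}]<\infty$, and all moments are finite.
\end{IEEEproof}

\section{Heavy-Traffic Analysis}
\label{sec:heavy}

In this section, we first show that the floor has little effect on the mean of $\wt{\Phi}$. Then we apply this fact to each of the two floors.

\subsection{Mean of the Comparison Queue}

\begin{lemma}
\label{lem:mean}
For $\epsilon>0$,
\begin{align*}
-\frac{M}{2}\leq\bE\big[\wt{\Phi}\big]-\frac{\Var(\nu_{\Sigma})}{2\epsilon}\leq\frac{1}{\gamma}\log\frac{H}{\epsilon}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Write $(\xi,D)$ for $(\xi[0],D[0])$. Separating the term $n=0$ in \eqref{eqn:sup} gives $\wt{\Phi}=\max\{\Phi'+\xi,D\}$, where $\Phi'\geq0$ is distributed as $\wt{\Phi}$ and is independent of $(\xi,D)$. Therefore $U\triangleq\wt{\Phi}-\Phi'-\xi$ satisfies
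\begin{align*}
0\leq U\leq D+M,\qquad\bE[U]=\epsilon,\qquad\wt{\Phi}U=DU.
\end{align*}
Squaring $\Phi'+\xi=\wt{\Phi}-U$ gives $(\Phi'+\xi)^2=\wt{\Phi}^2-(2D-U)U$. We take expectations and cancel $\bE[\wt{\Phi}^2]$, which is finite by Lemma \ref{lem:queue}, to get
\begin{align}
\label{eqn:identity}
2\epsilon\bE\big[\wt{\Phi}\big]=\Var(\nu_{\Sigma})+\epsilon^2+\bE\left[(2D-U)U\right].
\end{align}
Since $2D-U\geq-M$, the last term is at least $-M\epsilon$, which proves the lower bound. For the upper bound,
\begin{align*}
\bE\big[\wt{\Phi}\big]-\frac{\Var(\nu_{\Sigma})}{2\epsilon}&\stackrel{(a)}{\leq}\bE\left[\frac{U}{\epsilon}D\right]\\
&\stackrel{(b)}{\leq}\frac{1}{\gamma}\log\bE\left[\frac{U}{\epsilon}e^{\gamma D}\right]\stackrel{(c)}{\leq}\frac{1}{\gamma}\log\frac{H}{\epsilon},
\end{align*}
where step $(a)$ uses \eqref{eqn:identity} and $\bE[U^2]\geq\epsilon^2$; $(b)$ is Jensen's inequality for the probability measure with density $U/\epsilon$; and $(c)$ uses $U\leq D+M$ and \eqref{eqn:H}.
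\end{IEEEproof}

\subsection{Upper and Lower Bounds}

\begin{IEEEproof}[Proof of Proposition \ref{prop:upper}]
Take the floor \eqref{eqn:floor}. By \eqref{eqn:order}, $\bE[\wt{W}_{\Sigma}]\leq\bE[\wt{\Phi}]$, so Lemma \ref{lem:mean} gives \eqref{eqn:upper}. The limit follows because $\epsilon\log(H/\epsilon)\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:lower}]
As in \cite{erysri12,lkw18}, we compare with the queue that has floor zero and $\Phi[0]=0$. Under any policy, \eqref{eqn:dynamics} gives $W_{\Sigma}^{+}\geq\max\{W_{\Sigma}+\xi,0\}$, so $W_{\Sigma}[t]\geq\Phi[t]$ by induction. Averaging over $t$ and using Lemma \ref{lem:queue}, we obtain \eqref{eqn:order} with the inequality reversed. Hence $\bE[\wt{W}_{\Sigma}]\geq\bE[\wt{\Phi}]$, and Lemma \ref{lem:mean} gives \eqref{eqn:lower}. The limit follows on multiplying by $\epsilon$.
\end{IEEEproof}

\section{Conclusions}

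We gave a short proof that the JLW Algorithm is throughput-optimal and heavy-traffic optimal in the model of \cite{lkw18}. Fading enters only through the fact that an AP can stall only when its workload is at most a light-tailed i.i.d. threshold. Routing enters only through the fact that new work joins an AP whose workload is at most the average. One induction turns these two facts into a single-server upper bound, which replaces the multi-dimensional drift estimates, both uses of Hajek's bound, and state-space collapse. The same comparison reduces the additive error in the mean workload from a power of $1/\epsilon$ to $O(\log(1/\epsilon))$.

\end{document}
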